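# How Many Activations Does Energy Efficient Monitoring Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Set $(k,\alpha)$-Cover problem, each sensor may be active in $\alpha$ of $k$ time-slots, which extends the lifetime of the network by a factor of $k/\alpha$. We require all regions to be monitored in every slot, and ask how large $\alpha$ must be for such schedules to compete with unrestricted ones. Let $G(n,\alpha)$ be the worst ratio between the two optimal lifetimes, over all networks with $n$ regions, equal batteries and arbitrary coverage sets.

We prove that $G(n,\alpha)=(1\pm o(1))\ln n$ for $2\le\alpha=o(\ln n/\ln\ln n)$. In this whole range, additional activations do not improve the worst case, even in the leading constant. A threshold occurs at $\alpha=\ln n/\ln\ln n$: once $\alpha$ exceeds this value by a fixed factor, $G(n,\alpha)=\Theta(n^{1/\alpha})$. Around the threshold we determine $G$ up to a power of $\ln\ln n$. Finally, $G(n,\alpha)=1+\Theta(\sqrt{\ln n/\alpha})$ for $\ln n\le\alpha\le n^c$, where $c>0$ is a constant.

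The upper bounds use standard rounding. Our contribution is the lower bounds, which need no complexity assumption. The main tool is a Nash equilibrium of a game played by the time-slots.

## 1 Introduction

A sensor network lasts longer if its sensors take turns. The simplest policy splits them into disjoint groups, each able to monitor everything [18]. One can do better by letting the groups overlap, but then sensors must be switched on and off repeatedly. We study the exact trade-off between lifetime and the number of activations.

Let $H=(S\cup R,E)$ be a bipartite graph of sensors and regions, in which every region has a neighbor. A *cover* is a set of sensors that monitors all regions. A *$(k,\alpha)$-schedule* is a list $S_1,\dots,S_k$ of sets of sensors, called slots, in which each sensor appears at most $\alpha$ times. It is a *$(k,\alpha)$-cover* if every slot is a cover. We compare two lifetimes.

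- $T_\alpha(H)$ is the largest value of $k/\alpha$ for which a $(k,\alpha)$-cover exists.
- $T_*(H)$ is the largest total time that can be assigned to covers so that no sensor is used for more than one unit of time.

Clearly $1\le T_\alpha\le T_{j\alpha}\le T_*$ for every integer $j\ge1$. Define
$$G(n,\alpha)=\sup\{T_*(H)/T_\alpha(H) : H\text{ has at most }n\text{ regions}\}.$$
This is the integrality gap of the linear program for Set $(k,\alpha)$-Cover that has one variable per cover.

Deshpande, Khuller, Malekian and Toossi [7] formulated Set $(k,\alpha)$-Cover and examined the effect of $\alpha$ experimentally. On the instances they report, allowing $\alpha=2,\dots,5$ increased the lifetime by at most 25%. This suggests that a few activations might always recover a constant fraction of $T_*$. We show that $\Theta(\log n)$ activations are necessary and sufficient for that guarantee.

**Outline of Contributions:**

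As $n\to\infty$, for any fixed $\varepsilon>0$ and an absolute constant $c>0$, we obtain the following.

| Range of $\alpha$ | $G(n,\alpha)$ |
|---|---|
| $2\le\alpha=o(\ln n/\ln\ln n)$ | $(1\pm o(1))\ln n$ |
| $\alpha\ge(1+\varepsilon)\ln n/\ln\ln n$ | $\Theta(n^{1/\alpha})$ |
| $\ln n\le\alpha\le n^c$ | $1+\Theta(\sqrt{\ln n/\alpha})$ |

For $\alpha=1$ we get $(1-o(1))\ln n\le G(n,1)\le(\frac32+o(1))\ln n$. Between the first two rows, our bounds differ by a factor of $O((\ln\ln n)^8)$. Consequently,
$$G(n,\alpha)=\min\{\ln n,\ n^{1/\alpha}\}^{1+o(1)}\qquad\text{whenever }\alpha=o(\ln n).$$

Section 3 gives the upper bounds. Section 4 contains the two main lower bounds. It also shows that, in the first range, multiplying $\alpha$ by a constant $C(\varepsilon)$ can multiply the lifetime by $(1-\varepsilon)\ln n$. Section 5 treats the last row. Section 6 extends the first row to sensors that may be woken $\alpha$ times for periods of arbitrary length. All our lower bounds hold for networks with at most $n$ nodes, counting both sensors and regions.

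## 2 Prior Work

Slijepcevic and Potkonjak [18] proposed scheduling by disjoint covers. Berman et al. [4] and Cardei et al. [6] studied overlapping covers. Feige et al. [9] showed that a random partition yields about $\delta/\ln n$ disjoint covers, where $\delta$ is the minimum degree of a region. Bagaria, Pananjady and Vaze [3] used this to approximate $T_*$, and showed that a factor of $\ln n$ is best possible for efficient algorithms under a complexity assumption. Such hardness results do not separate $T_*$ from $T_\alpha$, since both quantities are hard to approximate. Buchsbaum et al. [5] studied schedules in which each sensor is switched on once. For dominating sets in graphs, the analogous notions are the configurations of Fujita, Yamashita and Kameda [10] and the fractional domatic number (see [11]).

The integrality gap in [7, Section 4.1] concerns a weaker linear program. Every cover in that example uses more than half of the sensors, so $T_*<2$.

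The usual example separating $T_*$ from $T_1$ is a triangle, with ratio $3/2$ (see [3]). A larger separation can be read off a hypergraph of Pach, Tardos and Tóth [17]. Its sensors are the nodes of a $d$-ary tree with $d$ levels, and its regions are the sibling sets and the root-to-leaf paths. It has no two disjoint covers. However, level $i$ together with all $i$-th children is a cover, so $T_2\ge d/2$. This gives $G(n,1)=\Omega(\ln n/\ln\ln n)$, but no growing bound for $\alpha=2$. We know of no earlier determination of the dependence on $\alpha$.

Approximating a fractional solution by sampling is due to Althöfer [2] and to Lipton and Young [13]. Section 5 adapts the idea of Althöfer's lower bound for matrix games. Representing vertices by subsets of a ground set, and hyperedges by covers of that set, is familiar from long-code reductions such as [12]. Our difficulty is to do so with very few regions.

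## 3 Rounding approach

We include the upper bounds for completeness. The first follows [9], and the other two follow [2, 13].

**Theorem 1.** *For large $n$:*

1. $G(n,\alpha)\le(1+o(1))\ln n$ *for all* $\alpha\ge2$, *and* $G(n,1)\le(\frac32+o(1))\ln n$.
2. $G(n,\alpha)\le4e\,n^{1/\alpha}$ *for all* $\alpha$.
3. $G(n,\alpha)\le1+O(\sqrt{\ln n/\alpha})$ *for* $\ln n\le\alpha\le n$.

*Proof.* Let $\delta\ge T_*$ be the minimum degree of a region. Put $\Lambda=\ln n+\ln\ln n$ and $k=\lfloor\alpha\delta/\Lambda+\alpha/2\rfloor$. If $k>\alpha$, let each sensor choose $\alpha$ of $k$ slots at random. Since $1-x\le e^{-x/(1-x/2)}$, a slot fails to be a cover with probability at most $n(1-\alpha/k)^\delta\le ne^{-\Lambda}=1/\ln n$. Discarding the failed slots gives
$$T_\alpha\ge(1-1/\ln n)\max\{k/\alpha,1\},$$
which is trivially true for $k\le\alpha$ as well. The maximum is at least $\delta/\Lambda$ when $\alpha\ge2$, and at least $2\delta/(3\Lambda)$ when $\alpha=1$. This proves part 1.

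An optimal fractional schedule gives a distribution on minimal covers in which each sensor appears with probability at most $1/T_*$. A minimal cover has at most $n$ sensors. For $0<\mu<\alpha$, draw $\lfloor\mu T_*\rfloor+1$ covers independently. Discard a cover if one of its sensors lies in at least $\alpha$ of the others. Each sensor then lies in at most $\alpha$ surviving covers. By the Chernoff bound, a cover is discarded with probability at most $ne^{\alpha-\mu}(\mu/\alpha)^\alpha$.

For $\mu=\alpha/(2en^{1/\alpha})$ this probability is at most $1/2$, which proves part 2. For part 3, put $\gamma=\sqrt{2\ln(n\alpha)/\alpha}$. If $\gamma\ge1/2$, part 2 suffices. Otherwise take $\mu=(1-\gamma)\alpha$. The probability is then at most $ne^{-\gamma^2\alpha/2}=1/\alpha\le\gamma$, so $T_\alpha\ge(1-\gamma)^2T_*$. □

## 4 Equilibrium approach

We now prove the two main lower bounds.

**Theorem 2.** *There is a constant $c>0$ such that, for all large $n$ and all $\alpha\ge1$, some network with at most $n$ nodes has*
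$$\frac{T_*}{T_\alpha}\ge c\,\min\Big\{n^{1/\alpha},\ \frac{\ln n}{(\ln\ln n)^8}\Big\}.$$

**Theorem 3.** *For every $\varepsilon>0$ there are $c>0$ and an integer $C$ such that, for all large $n$ and all $1\le\alpha\le c\ln n/\ln\ln n$, some network with at most $n$ nodes has*
$$T_*\ge T_{C\alpha}\ge(1-\varepsilon)\ln n\cdot T_\alpha .$$

**Definitions:**

Let $\Omega$ be a set of $K$ *instants*. Each sensor will have a *duty set* contained in $\Omega$. We identify a region with the set of sensors that monitor it, and we only create regions whose duty sets together cover $\Omega$. The sensors on duty at any one instant then form a cover. Hence, if all duty sets have size at most $\beta$,
$$T_*\ge T_\beta\ge K/\beta. \tag{1}$$
A *$b$-partial region* is a set of sensors whose duty sets cover all but at most $b$ instants.

Both proofs have two steps. We first find a small family of partial regions such that, in any schedule, many slots miss one of them. We then complete these to full regions. The second step is common to both theorems, so we begin with it.

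### 4.1 Completing partial regions

Suppose that $m>\alpha$ slots each miss a partial region. Let each of these slots name an instant, and consider the sensor whose duty set consists of the named instants. A slot wins if it contains this sensor. Not all slots can win, so at an equilibrium some slot often loses, whichever instant it names. This supplies the inactive sensors that we need.

**Lemma 1.** *Let $\alpha<m\le K$ and $1\le b\le K$. Let $\mathcal F$ be a family of $b$-partial regions on a sensor set $S_0$. Suppose that, in every $(k,\alpha)$-schedule on $S_0$, at least $m$ slots are each disjoint from some member of $\mathcal F$. Put*
$$\eta=1-\frac\alpha m,\qquad t=\Big\lceil\frac2\eta\ln(b+1)\Big\rceil,\qquad\rho=\Big\lceil\sqrt{m\big(b+\ln(2/\eta)\big)}\Big\rceil .$$
*Then, by adding at most $(eK/m)^m$ sensors with duty sets of size at most $m$, we obtain a network of the above form with $T_\alpha<k/\alpha$. Its number of regions is at most*
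$$|\mathcal F|\,(eK/m)^m\,(K+1)^{2\rho t}\,t^b .$$

*Proof.* Add a new sensor for each subset of $\Omega$ of size at most $m$, with that subset as its duty set. For each $P\in\mathcal F$, fix a set $D(P)$ of $b$ instants that includes all those not covered by $P$. Create the region
$$P\cup\{\,Y_{\phi(v)}\cup\{v\}: v\in D(P)\,\}$$
for every choice of

- a member $P\in\mathcal F$ and a set $X\subseteq\Omega$ with $|X|\le m$,
- sets $Y_1,\dots,Y_t\subseteq\Omega$ with $|Y_i|\le m-1$ and $|Y_i\triangle X|\le2\rho$, and
- a map $\phi:D(P)\to\{1,\dots,t\}$.

Every such region covers $\Omega$, and the stated count follows.

Suppose that this network has a $(k,\alpha)$-cover. Number the slots so that $S_j$ is disjoint from $P_j\in\mathcal F$ for $j=1,\dots,m$. Consider the game in which player $j$ chooses $x_j\in D(P_j)$, and receives 1 if the new sensor $\{x_1,\dots,x_m\}$ lies in $S_j$ and 0 otherwise. By Nash's theorem [16] it has a mixed equilibrium, which is a product distribution $\mu$ on profiles $x$.

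The payoffs sum to at most $\alpha$, so some player $j$ has expected payoff at most $1-\eta$. Write $Y(x)=\{x_i:i\ne j\}$. Since no deviation helps this player,
$$\Pr_{x\sim\mu}\big[Y(x)\cup\{v\}\notin S_j\big]\ge\eta\qquad\text{for every }v\in D(P_j).$$
For nonempty $U\subseteq D(P_j)$, let $A_U$ be the set of profiles $x$ such that $Y(x)\cup\{v\}\notin S_j$ for at least $\eta|U|/2$ instants $v\in U$. By averaging, $\mu(A_U)\ge\eta/2$.

We use concentration of Hamming distance under a product measure on $m$ coordinates:
$$\mu(A)\cdot\mu\{x:\operatorname{dist}(x,A)\ge\rho\}\le e^{-\rho^2/m}.$$
This follows by applying the bounded differences inequality [15] to both tails of $\operatorname{dist}(\cdot,A)$. Since $2^b(2/\eta)e^{-\rho^2/m}<1$, a single profile $x^*$ is within distance $\rho-1$ of every $A_U$. Let $X=\{x_1^*,\dots,x_m^*\}$.

Start with $U=D(P_j)$. In step $i$, choose $x\in A_U$ within distance $\rho-1$ of $x^*$, and put $Y_i=Y(x)$. Then $|Y_i\triangle X|\le2\rho$. For each $v\in U$ with $Y_i\cup\{v\}\notin S_j$, set $\phi(v)=i$ and remove $v$ from $U$. Since $b(1-\eta/2)^t<1$, the set $U$ is empty after at most $t$ steps. We have found a region disjoint from $S_j$, a contradiction. □

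### 4.2 Analysis for large α

*Proof of Theorem 2.* First let $\alpha$ be large, and let $g$ be an integer with $3\le g\le\alpha/\ln^7\alpha$. Put $K=\alpha g$ and $b=2g\lceil\ln K\rceil$. Let $S_0$ consist of $b$ sensors, and place each instant in each duty set independently with probability $1/g$.

A fixed set of $b/2$ sensors misses a given instant with probability at most $1/K$. It therefore misses $b$ or more instants with probability at most $\binom KbK^{-b}\le1/b!$. A duty set has more than $2\alpha$ instants with probability at most $e^{-\alpha/3}$. Since $2^b/b!+be^{-\alpha/3}<1$, we can fix duty sets of size at most $2\alpha$ for which every set of $b/2$ sensors is a $b$-partial region. Let $\mathcal F$ consist of all these sets.

In a $(4\alpha,\alpha)$-schedule, at most $2\alpha$ slots contain more than half of $S_0$. So at least $2\alpha$ slots are each disjoint from a member of $\mathcal F$. Apply Lemma 1 with $k=4\alpha$ and $m=\alpha+\lceil\alpha/\ln g\rceil\le2\alpha$. The resulting network has $T_\alpha<4$, while $T_*\ge g/2$ by (1).

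We now bound its size. We have $\eta\ge1/(2\ln g)$, and so
$$b=O(\alpha/\ln^6\alpha),\qquad t=O(\ln^2\alpha),\qquad\rho=O(\alpha/\ln^3\alpha).$$
Thus $|\mathcal F|(K+1)^{2\rho t}t^b=e^{O(\alpha)}$. Also $(eK/m)^m\le(eg)^m\le g^\alpha e^{O(\alpha)}$. So we have ratio at least $g/8$ with at most $(C_0g)^\alpha$ nodes, for an absolute constant $C_0$.

Now let $n$ be large and $\alpha$ arbitrary, and put $\alpha_0=\ln n/\ln\ln n$. If $\alpha>\alpha_0$, let $\alpha'=\alpha$. Otherwise let $\alpha'$ be a multiple of $\alpha$ in $[\alpha_0/2,\alpha_0]$, so that $n^{1/\alpha'}\ge\ln n$. In both cases $T_\alpha\le T_{\alpha'}$ and $\alpha'/\ln^7\alpha'=\Omega(\ln n/(\ln\ln n)^8)$. Use the construction for $\alpha'$ with
$$g=\big\lfloor\min\{n^{1/\alpha'}/C_0,\ \alpha'/\ln^7\alpha'\}\big\rfloor .$$
If this number is less than 3, the theorem is trivial for small enough $c$. □

### 4.3 Analysis for small α

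For Theorem 3 we need ratio about $g$ with only about $e^g$ regions. The partial regions must also leave far fewer than $g$ instants uncovered, so that completing them is cheap. We achieve this with a second game, played by all $k$ slots.

**Definitions:**

Fix $\varepsilon\le1/600$ with $1/\varepsilon$ an integer. Let $g$ be a large integer and let $1\le\alpha\le\varepsilon^5g/(80\ln g)$. Asymptotic notation refers to $g\to\infty$ with $\varepsilon$ fixed, and is uniform in $\alpha$. Put
$$s=8\alpha/\varepsilon^3,\qquad r=s/\varepsilon,\qquad\beta=r+s,\qquad L=g^4,\qquad K=rL,$$
$$p=g^{-3},\qquad k=\alpha/p,\qquad b=\lceil g/\ln^4g\rceil,\qquad q=\frac{8p}{\varepsilon^2b}.$$
Then $pL=g$, $r\le g$ and $K^\beta\le e^{\varepsilon g}$.

The sensors in $S_0$ are the multisets of $\beta$ instants, and the duty set of a sensor is its support. So $|S_0|\le e^{\varepsilon g}$. We write $+$ for the sum of multisets.

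For $A\subseteq S_0$ and a multiset $y$ with $|y|\le\beta$, let $w_A(y)$ be the probability that adding $\beta-|y|$ independent uniform instants to $y$ gives a member of $A$. Put $w_A(y)=0$ if $|y|>\beta$.

A *kernel* is a subset of $\Omega$ of size at most $s$. Call $A\subseteq S_0$ *light* if some distribution $\nu$ on kernels satisfies:

- (L1) $\nu(y)\le2q^{|y|}$ for every kernel $y$;
- (L2) $\mathbb E_\nu\,w_A(y)\le(1+3\varepsilon)p$;
- (L3) $\mathbb E_\nu\,w_A(y+v)\le2\varepsilon^2$ for all but at most $b$ instants $v$.

We first show that every schedule has many light slots (Lemma 2). Lemmas 3–5 then show that one fixed distribution on partial regions misses every light set with probability roughly $e^{-g}$ or more.

**Lemma 2.** *Every $(k,\alpha)$-schedule on $S_0$ has at least $2\alpha$ light slots.*

*Proof.* Write $w_j=w_{S_j}$. Player $j\in\{1,\dots,k\}$ chooses a set $D_j$ of $b$ instants. Independently, a random set $Y$ includes each instant independently with probability $q$. Player $j$ receives $w_j(y)$, where $y=Y\cap\bigcup_iD_i$.

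Fix a mixed Nash equilibrium. Since $\sum_jw_j(y)\le\alpha=pk$, at least $\varepsilon k/2\ge2\alpha$ players have $\mathbb E\,w_j(y)\le(1+\varepsilon)p$. Let $j$ be one of them.

Suppose that $D$ is a set of $b$ instants with $\mathbb E\,w_j(y+v)>\varepsilon^2$ for each $v\in D$. Put $y^\circ=(Y\setminus D)\cap\bigcup_{i\ne j}D_i$. This set is independent of $Y\cap D$. It equals $y$ unless $Y$ meets $D\cup D_j$, which has probability at most $2qb=o(1)$. Hence $\mathbb E\,w_j(y^\circ+v)\ge\varepsilon^2/2$ for each $v\in D$.

Let player $j$ deviate to $D$. For each $v\in D$, the event $Y\cap D=\{v\}$ has probability at least $q/2$, and on this event the player receives $w_j(y^\circ+v)$. The expected payoff is then at least $b\cdot\frac q2\cdot\frac{\varepsilon^2}2=2p$, which contradicts equilibrium. So no such $D$ exists.

Finally, $\mathbb E|y|\le qbk=\varepsilon s$, so $|y|\le s$ with probability at least $1-\varepsilon$. Let $\nu$ be the distribution of $y$ conditioned on this event. Conditioning increases nonnegative expectations by a factor of at most $1/(1-\varepsilon)$, which gives (L2) and (L3). It also gives (L1), because $y\subseteq Y$. □

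Next we show that $h=\lceil\varepsilon^{-2}\ln\ln g\rceil$ samples can replace $\nu$. Call a sequence of kernels $y_1,\dots,y_h$ *good* for $A$ if

- $\frac1h\sum_iw_A(y_i)\le(1+5\varepsilon)p$, and
- at most $2b$ instants $v$, called *heavy*, have $\frac1h\sum_iw_A(y_i+v)>5\varepsilon$.

**Lemma 3.** *If $A$ is light with distribution $\nu$, then $h$ independent samples from $\nu$ are good with probability at least $\varepsilon/4$.*

*Proof.* Write $w=w_A$. By (L2) and Markov's inequality, the first condition holds with probability at least $\varepsilon/2$.

Fix a kernel $y$. Let $f$ be the indicator of $y+u_1+\dots+u_{\beta-|y|}\in A$, where the $u_i$ are independent and uniform. The functions $\mathbb E[f\mid u_i]-\mathbb Ef$ are projections of $f-\mathbb Ef$ onto mutually orthogonal subspaces, and there are at least $r$ of them. Hence
$$\frac rK\sum_v\big(w(y+v)-w(y)\big)^2\le\operatorname{Var}f\le w(y).$$

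Put $Z_v(y)=\max\{0,\,w(y+v)-w(y)\}^2$ and $z_v=\mathbb E_\nu Z_v$. Then $\sum_vz_v\le2g$. Since $Z_v(y)\le w(y+v)$, (L3) gives $z_v\le2\varepsilon^2$ for all but at most $b$ instants. For an instant with $z_v\le2\varepsilon^2$, the Chernoff bound with $a=16\varepsilon^2h$ gives
$$\Pr\Big[\sum_iZ_v(y_i)\ge a\Big]\le\Big(\frac{ez_v}{16\varepsilon^2}\Big)^a\le2^{-a}\frac{z_v}{2\varepsilon^2}.$$
These probabilities sum to at most $g/(\varepsilon^2\ln^{11}g)=o(b)$. So with probability $1-o(1)$, all but at most $2b$ instants satisfy $\frac1h\sum_iZ_v(y_i)<16\varepsilon^2$. If the first condition also holds, Cauchy–Schwarz shows that each such instant has $\frac1h\sum_iw(y_i+v)\le2p+4\varepsilon\le5\varepsilon$. □

The leading constant comes from the next lemma. A *block* is an $r$-subset of $\Omega$.

**Lemma 4.** *Let $\tau=6\varepsilon$ and $p'=(1+6\varepsilon)p$, and let $W$ map blocks to $[0,1]$. Suppose that a uniform block $B$ satisfies $\mathbb E\,W(B)\le p'$, and that $d_v:=\mathbb E[W(B)\mid v\in B]\le\tau$ for every $v$. Then a uniform partition $\mathcal M$ of $\Omega$ into $L$ blocks satisfies*
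$$\mathbb E\prod_{B\in\mathcal M}(1-W(B))\ge e^{-(1+55\varepsilon)g}.$$

*Proof.* We use the lopsided local lemma [8] in its general form (see [1, Chapter 5]). Suppose that events $\mathcal E_i$ are indexed by the vertices of a graph, and that conditioning on the non-occurrence of any set of non-neighbors of $i$ does not increase $\Pr[\mathcal E_i]$. If $x_i\in[0,1)$ and $\Pr[\mathcal E_i]\le x_i\prod_{j\sim i}(1-x_j)$ for all $i$, then with probability at least $\prod_i(1-x_i)$ no event occurs.

Mark each block $B$ independently with probability $W(B)$. Let $\mathcal E_B$ be the event that $B$ is marked and belongs to $\mathcal M$. The expectation in the lemma is the probability that no $\mathcal E_B$ occurs. We have $\Pr[\mathcal E_B]=\pi W(B)$, where $\pi=1/\binom{K-1}{r-1}\le L^{-(r-1)}$. Call two distinct blocks adjacent if they intersect.

*The dependency condition.* This is known [14], and we recall the argument. Represent a partition by placing the instants in $K$ cells, grouped into consecutive rows of length $r$. Put $B$ in the first row and arrange the other instants uniformly. For $i=r,r-1,\dots,2$, swap the contents of cell $i$ with those of a uniform cell among $i,\dots,K$. Cells $2,\dots,K$ are now uniformly arranged, so the partition is uniform. Every row that changed meets $B$. Thus we have coupled a partition conditioned to contain $B$ with a uniform one, without creating any new block disjoint from $B$. So conditioning on $\mathcal E_B$ cannot make it more likely that a set of non-neighbors all fail to occur. This is equivalent to the required condition.

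*The numerical condition.* Put $\sigma(B)=\sum_{v\in B}d_v$ and
$$x_B=(1+\tau)\,\pi\,W(B)\,e^{2\sigma(B)}.$$
Then $x_B=o(1)$, so $1-x_B\ge e^{-(1+\tau)x_B}$. Note that $\sum_vd_v\le rLp'$, that $e^{2d_v}\le1+3d_v$, and that $r^2p'=o(1)$.

Condition a uniform block on containing a set $J$ of one or two instants. It contains a further set $I$, disjoint from $J$, with probability at most $L^{-|I|}$. Expanding the product gives
$$\mathbb E\big[e^{2\sigma(B\setminus J)}\mid J\subseteq B\big]\le\prod_v(1+3d_v/L)\le e^{3rp'}\le1+4rp'. \tag{2}$$
Since $Wz\le W+z-1$ for $W\le1\le z$, it follows that
$$\sum_{B\ni v}x_B\le(1+\tau)e^{2\tau}(d_v+4rp').$$
As $(1+\tau)^2e^{2\tau}\le2$, we obtain
$$x_B\prod_{B'\sim B}(1-x_{B'})\ge x_B\,e^{-2\sigma(B)-8r^2p'}\ge\pi W(B).$$
So the local lemma applies.

*The resulting bound.* We have $\sum_Bx_B=(1+\tau)L\,\mathbb E[W(B)e^{2\sigma(B)}]$. Blocks with $\sigma(B)\le2\tau$ contribute at most $e^{4\tau}p'$ to this expectation. Every other block satisfies
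$$\sum_{u,v\in B,\ u\ne v}d_ud_v\ge\sigma(B)^2-\tau\sigma(B)\ge2\tau^2,$$
where the sum is over ordered pairs. By (2), these blocks contribute at most
$$\frac1{2\tau^2}\sum_{u\ne v}d_ud_v\,L^{-2}e^{4\tau}(1+4rp')\le\frac{(rp')^2}{\tau^2}=o(p').$$
Hence $\prod_B(1-x_B)\ge e^{-(1+8\tau)p'L}\ge e^{-(1+55\varepsilon)g}$. □

**Lemma 5.** *There is a family $\mathcal F$ of at most $\lceil e^{(1+57\varepsilon)g}\rceil$ $2b$-partial regions such that every light set is disjoint from one of them.*

*Proof.* Let $Q=\sum_yq^{|y|}$, summed over all kernels. Generate a set of sensors as follows.

1. Draw kernels $y_1,\dots,y_h$ independently, choosing $y$ with probability $q^{|y|}/Q$.
2. Draw $D$ uniformly among the subsets of $\Omega$ of size at most $2b$.
3. Draw a uniform partition $\mathcal M$ of $\Omega$ into blocks.
4. Turn each $B\in\mathcal M$ into a sensor, independently. Replace each element of $B\cap D$ by a uniform instant, add $y_i$ for a uniform $i$, and add $s-|y_i|$ further uniform instants.

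The result covers $\Omega\setminus D$, so it is a $2b$-partial region.

Fix a light set $A$. By (L1) and Lemma 3, the probability that the kernels are good and that $D$ is exactly their set of heavy instants is at least
$$\frac\varepsilon4\,(2Q)^{-h}(K+1)^{-2b}. \tag{3}$$
Since $qK/s=8g/(\varepsilon^3b)\ge1$, we have $Q\le(eqK/s)^s\le(8e\varepsilon^{-3}\ln^4g)^s$. Thus $h\ln(2Q)=O(\alpha(\ln\ln g)^2)=o(g)$. Also $b\ln(K+1)=o(g)$. So (3) is $e^{-o(g)}$.

Fix such kernels and such a set $D$. Let $W(B)$ be the probability that step 4 turns $B$ into a member of $A$. List a uniform block in random order and perform the replacements. The resulting tuple has density at most
$$(1-r^2/K)^{-1}(1+2b/K)^r=1+o(1)$$
relative to independent uniform instants. The first factor accounts for distinctness and the second for the replacements. If we condition on $v\in B$, the same bound holds for the other $r-1$ entries.

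Consequently, $\mathbb E\,W(B)\le(1+o(1))\frac1h\sum_iw_A(y_i)\le(1+6\varepsilon)p$. The same bound holds for $d_v$ when $v\in D$, because $v$ is then replaced. For $v\notin D$, we get $d_v\le(1+o(1))\frac1h\sum_iw_A(y_i+v)\le6\varepsilon$. So Lemma 4 applies. Together with (3), it shows that the random partial region is disjoint from $A$ with probability at least $e^{-(1+56\varepsilon)g}$.

Draw $\lceil e^{(1+57\varepsilon)g}\rceil$ partial regions independently. A fixed light set meets all of them with probability at most $e^{-|S_0|}$. There are at most $2^{|S_0|}$ light sets, so a suitable family exists. □

*Proof of Theorem 3.* By Lemmas 2 and 5, we may apply Lemma 1 with $m=2\alpha$ and with $2b$ in place of $b$. The resulting network has $T_\alpha<k/\alpha=g^3$. By (1), it has $T_\beta\ge g^4/(1+\varepsilon)$. The integer $\beta/\alpha$ depends only on $\varepsilon$.

In Lemma 1 we now have $\eta=1/2$, $t=O(\ln g)$ and $\rho=O(g/\ln^{5/2}g)$. So $(K+1)^{2\rho t}t^{2b}=e^{o(g)}$. Also $(eK/m)^m\le K^\beta\le e^{\varepsilon g}$. The network therefore has at most $e^{(1+60\varepsilon)g}$ nodes.

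Take $g=\lfloor\ln n/(1+60\varepsilon)\rfloor$. Our assumption on $\alpha$ holds whenever $\alpha\le(\varepsilon^5/160)\ln n/\ln\ln n$, and $T_\beta/T_\alpha\ge(1-62\varepsilon)\ln n$. Rescaling $\varepsilon$ completes the proof. □

## 5 Nearly optimal schedules

Once $\alpha\ge\ln n$, the ratio is bounded. We now show that it approaches 1 no faster than Theorem 1 guarantees.

**Theorem 4.** *There is a constant $c>0$ such that, for all large $n$ and all $\ln n\le\alpha\le n^c$, some network with at most $n$ nodes has $T_*/T_\alpha\ge1+c\sqrt{\ln n/\alpha}$.*

*Proof.* Put $K=8\alpha$, $d=\lfloor(\ln n)/10\rfloor$ and $N=2\cdot11^d\alpha^2$. As duty sets, take $N/2$ independent uniform $(K/2)$-subsets of $\Omega$ and their complements. Each instant lies in exactly $N/2$ duty sets. We claim that, with probability $1-o(1)$:

- (i) for any two distinct instants, at most $0.3N$ duty sets contain neither;
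- (ii) for every multiset of $k'\in[\alpha,2\alpha]$ instants, some duty set contains at least $k'/2+\sqrt{k'd}/12$ of them, counted with multiplicity.

Property (i) follows from Hoeffding's inequality and a union bound. For (ii), fix multiplicities $a_v$. Generate a uniform $(K/2)$-subset by pairing the instants at random and keeping a random member of each pair $\{u,v\}$. The count is $k'/2+\frac12\sum\pm|a_u-a_v|$, with independent signs.

An instant in the support is paired with another such instant with probability at most $1/4$. By Markov's inequality, $\sum|a_u-a_v|\ge k'/2$ with probability at least $1/2$. In that case, split the at most $k'$ nonzero terms into at most $d$ groups of size at most $2k'/d$. By the Paley–Zygmund inequality, the signed sum of a group is at least half its $\ell_2$-norm with probability at least $3/32>1/11$. By Cauchy–Schwarz, these norms add up to at least $\sqrt{k'd/8}$. So one random subset succeeds with probability at least $11^{-d}/2$. Property (ii) therefore fails with probability at most $(K+1)^{2\alpha}e^{-\alpha^2/2}=o(1)$. Fix duty sets satisfying (i) and (ii).

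Call a set $A$ of sensors *sparse* if $|A|\le0.6N$. By (i), every instant, with at most one exception, lies in the duty sets of at least $N/20$ sensors outside $A$. Put $\ell=\lceil20\ln(2K)\rceil$. With probability at least $0.4^\ell/2$, a sample of $\ell$ independent uniform sensors avoids $A$ and forms a $1$-partial region. As in Lemma 5, there is a family $\mathcal F$ of at most $\lceil2N\cdot2.5^\ell\rceil$ $1$-partial regions such that every sparse set is disjoint from one of them.

As regions, take all sets $P\cup\{z\}$ that cover $\Omega$, where $P\in\mathcal F$ and $z$ is any sensor. The number of nodes is at most $121^d\alpha^{O(1)}$, which is at most $n$ for small $c$. By (1), $T_*\ge2$.

A sparse cover is disjoint from some $P\in\mathcal F$. This $P$ cannot itself be a region, so it misses exactly one instant $v$. The cover must then contain every sensor on duty at $v$.

Now consider a $(k,\alpha)$-cover with $k_1$ sparse slots. Counting incidences gives $0.5k_1+0.6(k-k_1)\le\alpha$. Hence $k_1\le2\alpha$ and $k\le5\alpha/3+k_1/6$. If $k_1\ge\alpha$, applying (ii) to the instants of the sparse slots gives $k_1\le2\alpha-\sqrt{\alpha d}/6$. This bound also holds if $k_1<\alpha$. Therefore $T_\alpha\le2-\sqrt{d/\alpha}/36$. □

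## 6 Sensors with Wake-up Constraints

The lower bounds of Section 4 do not depend on slots having equal length. Suppose that each sensor may be active during any $\alpha$ time intervals of total length at most 1. Let $T'_\alpha$ be the best lifetime in this model, and let $G'(n,\alpha)$ be the corresponding worst-case value of $T_*/T'_\alpha$.

**Theorem 5.** *We have $G'(n,\alpha)=(1\pm o(1))\ln n$ for $2\le\alpha=o(\ln n/\ln\ln n)$. Moreover, $G'(n,\alpha)=O(1)$ if and only if $\alpha=\Omega(\ln n)$.*

*Proof.* Clearly $T'_\alpha\ge T_\alpha$. Conversely, take a schedule of lifetime $T$ and an integer $j\ge1$. Record the active sensors at every multiple of $1/(j\alpha)$ in $[0,T)$. This gives at least $j\alpha T$ covers. An interval of length $x$ contains at most $j\alpha x+1$ of these times, so each sensor is recorded at most $(j+1)\alpha$ times. Hence
$$\frac j{j+1}\,G(n,(j+1)\alpha)\le G'(n,\alpha)\le G(n,\alpha).$$
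The first claim follows from Theorems 1 and 3, with $j$ an arbitrarily large constant. The second follows from Theorems 1 and 2, with $j=1$. □

## 7 Conclusions

We have determined the worst-case cost of limiting each sensor to $\alpha$ activations, up to a power of $\ln\ln n$ when $\alpha=\Theta(\ln n/\ln\ln n)$ and up to a constant factor or better elsewhere. Well below this threshold, no scheduling method has an asymptotically better guarantee against $T_*$ than choosing slots at random. Above it, sampling from an optimal fractional schedule is best possible up to a constant factor.

Three questions remain open. The first is the order of $G(n,\alpha)$ near the threshold. The second is the leading constant for $\alpha=1$, where rounding the number of slots leaves a gap between $1$ and $3/2$. The third concerns geometry: our networks have arbitrary coverage sets, and we do not know whether a constant $\alpha$ gives a constant fraction of $T_*$ when sensors monitor disks in the plane.

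## References

[1] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[2] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 199, 1994.

[3] V. K. Bagaria, A. Pananjady, and R. Vaze. Optimally approximating the coverage lifetime of wireless sensor networks. arXiv:1307.5230, 2013.

[4] P. Berman, G. Calinescu, C. Shah, and A. Zelikovsky. Power efficient monitoring management in sensor networks. In *IEEE WCNC*, 2004.

[5] A. L. Buchsbaum, A. Efrat, S. Jain, S. Venkatasubramanian, and K. Yi. Restricted strip covering and the sensor cover problem. In *SODA*, 2007.

[6] M. Cardei, M. T. Thai, Y. Li, and W. Wu. Energy-efficient target coverage in wireless sensor networks. In *IEEE Infocom*, 2005.

[7] A. Deshpande, S. Khuller, A. Malekian, and M. Toossi. Energy efficient monitoring in sensor networks. In *LATIN*, 2008.

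[8] P. Erdős and J. Spencer. Lopsided Lovász local lemma and Latin transversals. *Discrete Appl. Math.*, 30, 1991.

[9] U. Feige, M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.*, 32, 2002.

[10] S. Fujita, M. Yamashita, and T. Kameda. A study on r-configurations: a resource assignment problem on graphs. *SIAM J. Discrete Math.*, 13, 2000.

[11] M. Gadouleau, N. Harms, G. B. Mertzios, and V. Zamaraev. Graphs with minimum fractional domatic number. arXiv:2302.11668, 2023.

[12] V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. In *SODA*, 2015.

[13] R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In *STOC*, 1994.

[14] L. Lu, A. Mohr, and L. Székely. Quest for negative dependency graphs. In *Recent Advances in Harmonic Analysis and Applications*. Springer, 2013.

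[15] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[16] J. Nash. Non-cooperative games. *Ann. of Math.*, 54, 1951.

[17] J. Pach, G. Tardos, and G. Tóth. Indecomposable coverings. *Canad. Math. Bull.*, 52, 2009.

[18] S. Slijepcevic and M. Potkonjak. Power efficient organization of wireless sensor networks. In *IEEE ICC*, 2001.
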